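# Nearly Optimal Hit-and-Run Directions for Log-Concave Distributions from Warm Starts

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The user of a Hit-and-Run algorithm is free to choose its direction distribution $\nu$. For every log-concave density on $\mathbf R^d$, we determine up to a polylogarithmic factor the smallest mixing time from a warm start that any choice of $\nu$ can achieve. No smoothness, strong convexity or symmetry is assumed.

Let $\gamma(\nu)$ measure the mean squared jump of the slowest linear function, relative to its variance. Mixing takes at least $c/\gamma(\nu)$ steps, and it can take a multiple of $d$ times longer. Our main result is that one explicit modification of $\nu$ always closes this gap. If each direction is a random combination of a log-uniform number of suitably scaled draws from $\nu$, then the chain mixes in $1/\gamma(\nu)$ steps, up to a factor polylogarithmic in $1/\gamma(\nu)$, the warmness and the inverse accuracy.

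Consequently the optimal mixing time is, up to logarithms, an affine invariant $\tau$ given by a convex program. For an isotropic convex body, $\tau/4$ is the largest sum of squared semiaxes of an ellipsoid inside the projection body divided by the volume. We do not claim an efficient algorithm for solving this program.

*Key words and phrases.* Hit-and-Run, direction choice, log-concave distributions, projection body, trace inequalities, mixing time.

## 1. Introduction

Let $\pi$ be a probability measure on $\mathbf R^d$ with a log-concave density $f$ and covariance matrix $\Sigma$. Let $\nu$ be a probability measure on the unit sphere. One step of the $(\nu,\pi)$-Hit-and-Run algorithm draws a direction from $\nu$ and resamples the current point from the conditional law of $\pi$ on the line in that direction.

A starting distribution is *$\beta$-warm* if its density with respect to $\pi$ is at most $\beta$. For $\beta\ge2$ and $0<\varepsilon\le1/4$, let $T(\nu)=T(\nu,\beta,\varepsilon)$ be the least number of steps that brings every $\beta$-warm start within total variation distance $\varepsilon$ of $\pi$. The letters $c,C$ denote positive universal constants.

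Bélisle, Romeijn and Smith [1990] introduced the algorithm with an arbitrary $\nu$. For bounded, positive, almost everywhere continuous densities on a bounded connected open set, they proved that it converges to $\pi$ exactly when the support of $\nu$ spans $\mathbf R^d$. This leaves the question of which $\nu$ to use, and of how much a good choice can gain.

Kaufman and Smith [1998] optimized, for uniform targets, a bound on the rate that deteriorates exponentially with $d$. Most polynomial bounds concern the two classical choices, Hypersphere Directions and Coordinate Directions. See Lovász [1999], Lovász and Vempala [2006] and Chen and Eldan [2026] for the first, and Laddha and Vempala [2023] for the second. On a convex body that contains a unit ball and has Poincaré constant $C_P$, Kook and Vempala [2026] bound the two spectral gaps below by $c/(d^2C_P)$ and $c/(d^3C_P)$.

Under strong convexity and smoothness assumptions there are sharp results of Ascolani, Lavenant and Zanella [2024], which Power [2026] extends to unequal coordinate probabilities. Bou-Rabee, Eberle and Oberdörster [2024] study general $\nu$ for Gaussian targets. In practice samplers are often tuned by their mean squared jump (Pasarica and Gelman [2010]), although that quantity alone does not guarantee fast mixing.

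Our purpose is to find $\inf_\nu T(\nu)$, up to logarithms, for each individual log-concave target. Write $|\cdot|$ for the Euclidean norm and put

$$\|\theta\|=2|\theta|\int_{\theta^\perp}\sup_{\lambda}f(y+\lambda\theta)\,dy .$$

If $\pi$ is uniform on a convex body $K$ and $|\theta|=1$, this is twice the area of the shadow of $K$ in direction $\theta$, divided by the volume of $K$. Let $\gamma(\nu)$ be the largest $\gamma$ such that

$$\int\frac{zz^{\mathsf T}}{\|z\|^2}\,\nu(dz)\succeq\gamma\Sigma .\tag{1}$$

It is positive exactly when the support of $\nu$ spans $\mathbf R^d$. In that case let $J=\lceil\log_2(6/\gamma(\nu))\rceil$, and define a direction distribution $\nu^\sharp$ as follows.

**Step 1.** Draw $k$ uniformly from $\{1,2,4,\dots,2^J\}$.

**Step 2.** Draw $z_1,\dots,z_k$ from $\nu$ and $U_1,\dots,U_k$ uniformly from $[-1,1]$, all independently.

**Step 3.** Output the direction of $\sum_{i\le k}U_iz_i/\|z_i\|$.

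We prove that

$$T(\nu)\ge\frac{c}{\gamma(\nu)},\qquad T(\nu^\sharp)\le\frac{C}{\gamma(\nu)}\log^{12}\frac{6\beta}{\gamma(\nu)\varepsilon}.$$

It follows that

$$c\,\tau\le\inf_\nu T(\nu)\le C\,\tau\log^{12}(d\beta/\varepsilon),$$

where

$$\tau=\max\{\operatorname{tr}(A\Sigma):\ A\succeq0,\ \langle A\theta,\theta\rangle\le\|\theta\|^2\ \ \forall\theta\}.\tag{2}$$

The passage from $\nu$ to $\nu^\sharp$ is needed. For the density proportional to $\exp(-\max_i|x_i|)$ we have $\tau\le2d$, yet both classical algorithms require $cd^2$ steps.

Section 2 studies the norm $\|\cdot\|$ and proves the lower bound, which also covers deterministic and dependent direction schedules. Section 3 proves two trace inequalities. Section 4 combines them through a chaining argument over $k$ and obtains the upper bound. Section 5 computes $\tau$ in three examples, and Section 6 discusses the scope of the results.

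## 2. The shadow norm and linear functions

For $\theta\ne0$, let $P_\theta h(x)$ be the conditional mean of $h$ under $\pi$ on the line $x+\mathbf R\theta$, taken to be zero on lines of zero mass. Then $P_\theta$ is an orthogonal projection in $L^2(\pi)$, and the Hit-and-Run operator is $\int P_z\,\nu(dz)$. Put

$$D_\theta(h)=\int(h-P_\theta h)^2d\pi .$$

**DEFINITION 1.** *For a log-concave function $g$ with $0<\int g<\infty$, the* shadow norm *and the* overlap *are*

$$\|\theta\|_g=2|\theta|\int_{\theta^\perp}\sup_\lambda g(y+\lambda\theta)\,dy,\qquad O_g(\theta)=\int\min\{g(x),g(x+\theta)\}\,dx .$$

We also index the norm by the measure with density $g$.

**PROPOSITION 1.**

*(a) With $I=\int g$, for all $s\ge0$,*
$$I-s\|\theta\|_g/2\le O_g(s\theta)\le I\exp(-s\|\theta\|_g/2I).$$

*(b) The quantity $\|\theta\|_g$ is both the supremum over $s>0$ and the limit as $s\downarrow0$ of $s^{-1}\int|g(x+s\theta)-g(x)|dx$. Hence it is a norm, and Gaussian convolution does not increase it. It equals $\int|\partial_\theta g|$ if $g$ is locally Lipschitz.*

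*(c) For $F(x)=\langle v,x\rangle$,*
$$\frac{\langle v,\theta\rangle^2}{3\|\theta\|^2}\le D_\theta(F)\le\frac{24\langle v,\theta\rangle^2}{\|\theta\|^2}.$$
*In particular $|\theta|\le\sqrt3\,\|\theta\|$ if $\Sigma$ is the identity.*

PROOF: Let $\ell(y,t)$ be the length of the interval $\{\lambda:g(y+\lambda\theta)>t\}$. Then

$$O_g(s\theta)=|\theta|\int_{\theta^\perp}\int_0^\infty(\ell(y,t)-s)_+\,dt\,dy .$$

This is convex in $s\ge0$, with right derivative $-\|\theta\|_g/2$ at zero. It is also log-concave in $s$, by Prékopa's theorem that marginals of log-concave functions are log-concave. This gives (a).

The first statement of (b) follows from $\int|g(x+s\theta)-g(x)|dx=2(I-O_g(s\theta))$. The last holds because $g$ is unimodal on lines.

For (c), let $p$ be the conditional density of the parameter $\lambda$ on a $\pi$-random line parallel to $\theta$, and let $\sigma^2$ be its variance. Then $D_\theta(F)=\langle v,\theta\rangle^2\mathbf E\sigma^2$ and $\mathbf E\sup p=\|\theta\|/2$. We use the standard bounds $1/\sqrt{12}\le\sigma\sup p\le1$ for log-concave densities on $\mathbf R$.

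The first bound and Jensen's inequality give $\mathbf E\sigma^2\ge1/(3\|\theta\|^2)$. The second bound and (a) give $O_p(s)\ge1-s/\sigma$, so

$$\frac{\mathbf E\sigma^2}6\le\int_0^\infty s\,O_f(s\theta)\,ds\le\frac4{\|\theta\|^2}.$$

For the last claim, take $v=\theta$ and use $D_\theta(F)\le\operatorname{Var}_\pi F$. ∎

Thus $\gamma(\nu)$ is, within universal factors, the minimum over nonconstant linear $F$ of the stationary mean squared jump of $F$ divided by its variance.

**PROPOSITION 2.** *We have $\max_\nu\gamma(\nu)=1/\tau$, and the maximum is attained by a distribution with at most $d(d+1)/2+1$ atoms. Moreover $d/3\le\tau\le Cd^2$.*

PROOF: All quantities are affine invariant, so assume that $\pi$ is isotropic, that is, centered with identity covariance. The matrices on the left of (1) form the convex hull of the compact set $\{\theta\theta^{\mathsf T}:\|\theta\|=1\}$. The minimax theorem gives

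$$\max_\nu\gamma(\nu)=\min_{A\succeq0,\ \operatorname{tr}A=1}\ \max_{\|\theta\|=1}\langle A\theta,\theta\rangle=1/\tau .$$

Carathéodory's theorem bounds the number of atoms. Taking traces in (1) gives $d\gamma(\nu)\le3$.

For the upper bound, (2) gives $\tau\le\mathbf E\|Z\|^2$ with $Z$ standard Gaussian. Suppose first that $f=e^{-V}$ with $V$ smooth. By Minkowski's inequality, $\mathbf E\|Z\|^2\le(\int|\nabla V|d\pi)^2$. Theorem 5.14 of Lovász and Vempala [2007] implies that $V(y)\le\min V+Cd$ for $|y|\le1/9$. Maximizing $V(x)+\langle\nabla V(x),y-x\rangle\le V(y)$ over these $y$ gives

$$|\nabla V(x)|/9\le Cd+\langle\nabla V(x),x\rangle .$$

The last term has mean $d$, so $\mathbf E\|Z\|^2\le Cd^2$. The general case follows by Gaussian smoothing and Fatou's lemma, since $\|\theta\|_g$ is lower semicontinuous in $g\in L^1$ by Proposition 1(b). ∎

A *schedule* is a random sequence of directions $z_1,z_2,\dots$, with any joint law, that is independent of the starting point and of the randomness used on the lines.

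**PROPOSITION 3.** *Let $F\in L^2(\pi)$, and suppose that the law of $F$ under $\pi$ has a density bounded by $1$. If a schedule satisfies $\sum_{j\le n}\mathbf E D_{z_j}(F)<2^{-14}$, then from some $2$-warm start the law of $X_n$ is at distance more than $1/4$ from $\pi$.*

PROOF: We begin with a projection estimate of the kind used by Gao [2015]. Fix the directions and work in $L^2(\pi)$. Put $F_0=F$, $F_j=P_{z_j}F_{j-1}$, $a=\langle F,F-F_n\rangle$ and $S=\sum_jD_{z_j}(F)$. Then

$$a=\sum_j\langle F-P_{z_j}F,\ F_{j-1}-F_j\rangle\le S^{1/2}\left(\|F\|_{L^2}^2-\|F_n\|_{L^2}^2\right)^{1/2}\le(2aS)^{1/2}.$$

So from a stationary start, $\mathbf E(F(X_n)-F(X_0))^2=2\,\mathbf Ea\le4\,\mathbf ES$.

Now start from $\pi$ conditioned on $\{F\ge m\}$, where $m$ is the median of $F$. To have $F(X_n)<m$, either $F(X_0)\le m+1/16$ or $F$ must change by more than $1/16$. The probability of this is at most $2(1/16+1024\,\mathbf ES)<1/4$, whereas $\pi(F<m)=1/2$. ∎

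**THEOREM 1.** *For every log-concave density and every $\nu$, $T(\nu)\ge2^{-19}/\gamma(\nu)$. Moreover, every schedule needs at least $2^{-19}\tau$ steps to bring all $2$-warm starts within distance $1/4$ of $\pi$.*

PROOF: Let $\bar\nu$ be the average of the laws of $z_1,\dots,z_n$. By Proposition 1(c), some linear $F$ of variance $1$ satisfies $\sum_j\mathbf ED_{z_j}(F)\le24n\gamma(\bar\nu)$. Its density is log-concave, hence at most $1$. Apply Propositions 3 and 2. ∎

**REMARK.** The first bound also holds if the exact line draws are replaced by any $\pi$-reversible kernels $Q_z$ that move along the lines. This includes random walk Metropolis with any fixed symmetric increment law. Indeed, with $Q=\int Q_z\nu(dz)$,

$$\langle F,(1-Q^n)F\rangle\le n\langle F,(1-Q)F\rangle\le2n\int D_z(F)\,\nu(dz),$$

and the rest of the proof is unchanged.

## 3. Two trace inequalities

In this section $\pi$ is isotropic. Call a vector $\theta\neq0$ *short* if $\|\theta\|\le1$. Fix $0<\eta\le1/(3d)$ and put $\Lambda=\log(1/\eta)$. Let $\mu=e^{-V}dx$ be the law of $X_*+\sqrt\eta Z$, where $X_*\sim\pi$ and $Z$ is an independent standard Gaussian vector.

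The function $V$ is convex and real analytic, and it tends to infinity. It is therefore strictly convex. We also have

$$\nabla^2V\preceq\eta^{-1}\mathrm{Id},\qquad \nabla V(x)=\eta^{-1/2}\,\mathbf E[Z\mid X_*+\sqrt\eta Z=x].$$

Hence every short $\theta$ satisfies

$$|\theta|\le\sqrt3,\qquad\|\theta\|_\mu\le1,\qquad\|\partial_\theta V\|_{L^4(\mu)}\le C\eta^{-1/2}.\tag{3}$$

We use the Kannan–Lovász–Simonovits inequality: the Poincaré constant of a log-concave probability measure is at most $C$ times the largest eigenvalue of its covariance matrix. This is Theorem 1.1 of Bizeul, Klartag and Lehec [2026], which builds on work of Song and Zhang. It gives

$$\operatorname{Var}_\mu u\le C\int|\nabla u|^2d\mu .\tag{4}$$

We write $P^\mu_\theta$ and $D^\mu_\theta$ for the objects of Section 2 with $\mu$ in place of $\pi$.

**DEFINITION 2.** *For $\theta\ne0$, the* reach *and the* boundary weight *at $x$ are*

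$$r_\theta(x)=\max\{s\ge0:\ \min_\pm V(x\pm s\theta)\le V(x)+1\},\qquad\omega_\theta(x)=r_\theta(x)\,|\partial_\theta V(x)| .$$

For short $\theta$, the bound on $\nabla^2V$ gives $1/r_\theta\le2\eta^{-1/2}$. When $\pi$ is uniform on a convex body, $|\partial_\theta V|\,d\mu$ approximates a measure on the boundary, and $r_\theta(x)$ approximates the length of the chord that starts at $x$.

The first trace inequality compares the averages of a function over two chords from the same boundary point.

**PROPOSITION 4.** *For all nonzero $\theta,\theta'$ and all bounded measurable $h$,*

$$\int\min(\omega_\theta,\omega_{\theta'})\,(P^\mu_\theta h-P^\mu_{\theta'}h)^2d\mu\le C\left(D^\mu_\theta(h)+D^\mu_{\theta'}(h)\right).$$

PROOF: Put $H=P^\mu_\theta h-P^\mu_{\theta'}h$ and $\omega=\min(\omega_\theta,\omega_{\theta'})$. If the two vectors are parallel then $H=0$. Otherwise it suffices to prove $\int\omega H^2e^{-V}\le C\int H^2e^{-V}$ on each plane parallel to both. Use coordinates on the plane in which $\theta=e_1$ and $\theta'=e_2$.

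The region $\{\omega\le1\}$ needs no argument. The rest splits into four parts according to the signs of $\partial_1V$ and $\partial_2V$. By reflection it is enough to treat

$$E=\{\omega>1,\ \partial_1V<0,\ \partial_2V<0\}.$$

For $x\in E$ and $i=1,2$, convexity gives $V(x-r_ie_i)>V(x)+1$, and therefore $V(x+r_ie_i)\le V(x)+1$. It follows that $V\le V(x)+1$ on the rectangle $R_x=\prod_i[x_i,x_i+r_i(x)/2]$.

Since $H$ is a function of $x_2$ minus a function of $x_1$,

$$H(x)=H(y_1,x_2)+H(x_1,y_2)-H(y).$$

We bound $H(x)^2$ by three times the sum of the three squares, average over $y\in R_x$, and integrate against $1_E\,\omega e^{-V}dx$.

Since $\omega\le r_1|\partial_1V|$, the total weight given to $H(y_1,x_2)^2$ is at most

$$2\int|\partial_1V|e^{-V}\,1\{\partial_1V<0,\ V(x)\ge V(y_1,x_2)-1\}\,dx_1\le2e\cdot e^{-V(y_1,x_2)} .$$

The term $H(x_1,y_2)^2$ is treated in the same way.

For the third term fix $y$ and put $(a,b)=y-x$. If $y\in R_x$ then $0\le a\le r_1/2$ and $0\le b\le r_2/2$. So the weight given to $H(y)^2$ is at most

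$$2\int_{E}1\{a,b>0,\ V(x)\ge V(y)-1\}\min\left(\frac{|\partial_1V|}{b},\frac{|\partial_2V|}{a}\right)e^{-V}dx .$$

By the coarea formula this is at most

$$2\int_{V(y)-1}^\infty e^{-t}\int_{\Gamma_t}\min\left(\frac{|db|}{b},\frac{|da|}{a}\right)dt,$$

where $\Gamma_t$ is the part of $\{V=t\}$ on which $a,b>0$ and both partial derivatives are negative.

The arc $\Gamma_t$ is the graph of a decreasing concave function $b(a)$. Hence $\{a|b'|\le b\}$ is an initial interval. For $a_1<a_2$ in this interval,

$$b(a_1)\le b(a_2)+a_2|b'(a_2)|\le2b(a_2),$$

so the integral of $|db|/b$ over it is at most $\log2$. Exchanging $a$ and $b$ bounds the integral of $|da|/a$ over the rest of the arc by $\log2$. The weight given to $H(y)^2$ is therefore at most $Ce^{-V(y)}$. ∎

The second trace inequality controls the weight $|\partial_\theta V|/r_\Theta$, which is large near corners. We first bound the mass near corners for an arbitrary smooth log-concave density.

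**PROPOSITION 5.** *Let $g$ be a probability density with $-\log g$ smooth and strictly convex. For nonzero $\theta,\Theta$ and $s>0$, let*
$$E_s=\{x:\ g(x+s\Theta)<g(x)\text{ and }g(x-s\Theta)<g(x)\}.$$
*Then*
$$\int_{E_s}g\le\tfrac12s\|\Theta\|_g,\qquad\int_{E_s}|\partial_\theta g|\le2s\,\|\theta\|_g\|\Theta\|_g .$$

PROOF: Let $g_s(x)=\min\{g(x),g(x+s\Theta)\}$ and $S(s)=\|\theta\|_{g_s}$. Ties in the minimum form a null set, by strict convexity. The sets $\{g(x+s\Theta)>g(x)\}$ and $\{g(x-s\Theta)>g(x)\}$ are disjoint, and up to a null set their union is the complement of $E_s$. Split according to the term that attains the minimum, and translate one of the two parts. This gives

$$\int_{E_s}g=1-\int g_s,\qquad\int_{E_s}|\partial_\theta g|=S(0)-S(s).$$

The first claim now follows from Proposition 1(a).

Put $s_0=1/\|\Theta\|_g$ and $\lambda=4/\|\theta\|_g$. Since $\int g_{s_0}\ge1/2$ and $g_{s_0}\le g$, Proposition 1(a) gives

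$$\tfrac12-\tfrac12\lambda S(s_0)\le O_{g_{s_0}}(\lambda\theta)\le O_g(\lambda\theta)\le e^{-2}.$$

Thus $S(s_0)\ge e^{-2}S(0)$.

The function $g_s(x)$ is jointly log-concave in $(s,x)$. Maximizing along $\theta$ and integrating over $\theta^\perp$ both preserve this property, so $S$ is log-concave. Hence $S(s)\ge e^{-2s/s_0}S(0)$ for $s\le s_0$, which proves the second claim in that range. For $s>s_0$ it is trivial. ∎

We shall apply Proposition 5 to $\mu$ conditioned on a noisy observation. Such conditioning is a form of the stochastic localization of Eldan [2013], which Chen and Eldan [2026] applied to Hit-and-Run. We need to know how fast it can increase the shadow norm. The transport step below adapts the proof of the HWI inequality (Otto and Villani [2000]).

**PROPOSITION 6.** *Let $\theta$ be short and $0<t\le1$. Let $X\sim\mu$ and $Y=X+\sqrt tZ$, with $Z$ an independent standard Gaussian vector. Let $\mu_Y$ be the law of $X$ given $Y$. Then, with probability at least $1-2\eta^{10}$,*
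$$\|\theta\|_{\mu_Y}\le C\Lambda^{3/2}t^{-1/2}.$$

PROOF: Put $p=\eta^{10}$. We first show that if $p\le\psi\le2$ and $\log\psi$ is $\kappa$-Lipschitz, then

$$\int|\partial_\theta V|\,\psi\,d\mu\le C(1+\kappa\Lambda)\int\psi\,d\mu .\tag{5}$$

Let $\rho_0$ be the probability measure proportional to $\psi\mu$. Let $\rho_1$ be the probability measure proportional to $e^{-\tilde V}$, where $\tilde V(x)=\max_\pm V(x\pm\theta/2)\ge V(x)$. By Proposition 1(a), $\int e^{-\tilde V}\ge1/2$. Thus $\rho_0\le2\mu/p$ and $\rho_1\le2\mu$.

Inequality (4) implies that of any two sets at distance at least $R$, one has $\mu$-measure at most $Ce^{-cR}$ (Gromov and Milman [1983]). With $R=C\Lambda$, every closed set $A$ therefore satisfies $\rho_0(A)\le\rho_1(A^R)+p^3$, where $A^R$ is its closed $R$-neighborhood.

By the theorem of Strassen [1965], there is then a coupling of $\rho_0$ and $\rho_1$ in which the distance exceeds $R$ with probability at most $p^3$. The fourth moment of the distance is at most $Cd^2/p\le Cp^{-3}$. By Cauchy–Schwarz, an optimal quadratic coupling $(X_0,X_1)$ satisfies

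$$\mathbf E|X_1-X_0|^2\le C\Lambda^2 .$$

Let $\mathcal H_s$ be the differential entropy of $X_s=(1-s)X_0+sX_1$. It is concave in $s$ (McCann [1997]). Gibbs' inequality gives $\mathcal H_s\le-\mathbf E\log\rho_0(X_s)$, where $\rho_0$ also denotes the density, with equality at $s=0$. Consequently

$$\mathcal H_1-\mathcal H_0\le s^{-1}\,\mathbf E[\log\rho_0(X_0)-\log\rho_0(X_s)].$$

Since $\nabla^2V$ is bounded, letting $s\downarrow0$ yields

$$\mathcal H_1-\mathcal H_0\le\mathbf E\langle\nabla V(X_0),X_1-X_0\rangle+C\kappa\Lambda .$$

On the other hand, by convexity,

$$\tfrac12|\partial_\theta V(X_0)|\le\tilde V(X_1)-V(X_0)-\langle\nabla V(X_0),X_1-X_0\rangle .$$

Finally, $\mathbf E\tilde V(X_1)\le\mathcal H_1+\log2$ and $\mathbf EV(X_0)\ge\mathcal H_0$. Taking expectations proves (5).

Now let $B=\{y:\mathbf E[\,|\partial_\theta V(X)|\mid Y=y]>\lambda\}$ and $\psi(x)=p+\mathbf P(x+\sqrt tZ\in B)$. For a unit vector $v$,

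$$\sqrt t\,\partial_v\psi(x)=\mathbf E[\langle v,Z\rangle1_B(x+\sqrt tZ)].$$

Splitting this expectation at $|\langle v,Z\rangle|=\sqrt{2\log(1/p)}$ shows that $\log\psi$ is $\sqrt{20\Lambda/t}$-Lipschitz. By (5),

$$\lambda\,\mathbf P(Y\in B)\le\int|\partial_\theta V|\,\psi\,d\mu\le C_1\Lambda^{3/2}t^{-1/2}\left(\mathbf P(Y\in B)+p\right).$$

The choice $\lambda=2C_1\Lambda^{3/2}t^{-1/2}$ gives $\mathbf P(Y\in B)\le p$.

The measure $\mu_y$ has potential $V(x)+|x-y|^2/2t$, up to a constant. Hence

$$\|\theta\|_{\mu_Y}\le\mathbf E[\,|\partial_\theta V(X)|\mid Y]+t^{-1/2}\,\mathbf E[\,|\langle\theta,Z\rangle|\mid Y].$$

By Jensen's inequality, the last conditional expectation $G$ satisfies $\mathbf Ee^{G^2/12}\le\sqrt2$. So $G\le C\sqrt\Lambda$ outside an event of probability $p$. ∎

**PROPOSITION 7.** *Let $\theta,\Theta$ be short and let $w=|\partial_\theta V|(1+1/r_\Theta)$. Then $w=w'+w''$, where $w',w''\ge0$ are jointly measurable in $(x,\theta,\Theta)$, $\|w''\|_{L^2(\mu)}\le C\eta$, and*

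$$\int u^2w'd\mu\le C\Lambda^6\int(u^2+|\nabla u|^2)\,d\mu\qquad\forall u\in C_c^\infty(\mathbf R^d).$$

PROOF: Let $X\sim\mu$ and let $(B_t)$ be an independent Brownian motion. Put $t_j=2^{-j}$ and $Y_j=X+B_{t_j}$ for $0\le j\le N$, where $N\le C\Lambda$ is the first index with $t_N\le\eta^{10}$. Let $\mathcal F_j=\sigma(Y_0,\dots,Y_j)$. Given $\mathcal F_j$, the law of $X$ has density $g_j=e^{-V_j}$, where

$$V_j(x)=V(x)+|x-Y_j|^2/2t_j+\text{const}.$$

Put $K_j=C\Lambda^{3/2}t_j^{-1/2}\ge1$, and define

$$A_j=\{\|\theta\|_{g_j}\le K_j,\ \|\Theta\|_{g_j}\le K_j\}\in\mathcal F_j,$$

$$A_j'=\{|\langle\theta,X-Y_j\rangle|\le t_jK_j,\ |\langle\Theta,X-Y_j\rangle|\le t_jK_j\}.$$

Let $A$ be the intersection of all these events with $\{w(X)\le1/t_N\}$. By (3), $\|w\|_{L^4(\mu)}\le C/\eta$. Proposition 6, the Gaussian tail bound and Markov's inequality then give $\mathbf P(A^c)\le C\eta^9$.

Set $w'(x)=w(x)\mathbf P(A\mid X=x)$ and $w''=w-w'$. By Hölder's inequality,

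$$\|w''\|_{L^2(\mu)}\le(C/\eta)\,\mathbf P(A^c)^{1/4}\le C\eta .$$

On $A_j'$ we have $|\partial_\theta V(X)|\le|\partial_\theta V_j(X)|+K_j$. Suppose in addition that $r_\Theta(X)<s\le1/K_j$. Then $V$ increases by more than $1$ from $X$ to each of $X\pm s\Theta$, while the quadratic part of $V_j$ decreases by at most $1$. So $X$ lies in the set $E_s$ of Proposition 5 for the density $g_j$. Therefore, on $A_j'$,

$$w(X)\le\left(|\partial_\theta V_j(X)|+K_j\right)\left(1+K_j+\int_1^{2/\sqrt\eta}1_{E_{1/\lambda}}(X)\,d\lambda\right).$$

Proposition 5 now gives

$$\mathbf E[w(X)1_{A_j\cap A_j'}\mid\mathcal F_j]\le C\Lambda K_j^2\le C\Lambda^4/t_j .\tag{6}$$

Let $u_j=\mathbf E[u(X)\mid\mathcal F_j]$ and write

$$u(X)=u_0+\sum_{j=1}^N(u_j-u_{j-1})+(u(X)-u_N).$$

Since $\nabla^2V_j\succeq t_j^{-1}\mathrm{Id}$, the inequality of Brascamp and Lieb [1976] gives $\mathbf E(u(X)-u_j)^2\le t_j\int|\nabla u|^2d\mu$. In particular $\mathbf E(u_j-u_{j-1})^2\le2t_j\int|\nabla u|^2d\mu$.

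Use (6) for the first $N+1$ terms, and $w(X)\le1/t_N$ for the last. The square of each term, multiplied by $w(X)1_A$, then has expectation at most $C\Lambda^4\int(u^2+|\nabla u|^2)d\mu$. Minkowski's inequality over the $N+2$ terms completes the proof. ∎

## 4. The main mixing theorem

We allow somewhat more freedom than in the introduction. Let $\theta$ be an almost surely nonzero random vector and let $\gamma>0$ satisfy

$$\|\theta\|\le1\ \text{ a.s.},\qquad M:=\mathbf E\,\theta\theta^{\mathsf T}\succeq\gamma\Sigma .\tag{7}$$

Put $J=\lceil\log_2(6/\gamma)\rceil$ and $\mathcal K=\{1,2,4,\dots,2^J\}$. Let $\theta_1=\theta,\theta_2,\dots$ be independent copies of $\theta$. Let $U_1,U_2,\dots$ be uniform on $[-1,1]$, independent of each other and of the $\theta_i$. Set

$$\Theta_k=\frac1k\sum_{i=1}^kU_i\theta_i .$$

**DEFINITION 3.** *The* multiscale direction distribution *$\nu^\sharp$ generated by $(\theta,\gamma)$ is the law of $\Theta_k/|\Theta_k|$, with $k$ independent and uniform on $\mathcal K$.*

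By affine invariance we assume in the proofs that $\pi$ is isotropic. Then each $\Theta_k$ is almost surely short, $d\gamma\le3$, and $J\ge1$. We keep the notation of Section 3. The Dirichlet form of the $(\nu^\sharp,\pi)$-chain is

$$\mathcal D(h)=\frac1{J+1}\sum_{k\in\mathcal K}\mathbf ED_{\Theta_k}(h),$$

and $\mathcal D^\mu$ denotes the same form for $\mu$. Let $(\Theta_k')$ be an independent copy of $(\Theta_k)$, and put

$$b_\theta(x)=\sum_{k\in\mathcal K}\mathbf E\left[2+\frac1{r_{\Theta_k}(x)}+\frac1{r_{\Theta_k'}(x)}\ \Big|\ \theta\right]\ge1 .$$

The next proposition is the central step. It says that the averages of $h$ over the various $\theta$-chords from a boundary point are close to one common value. To show this we pass from $\theta$ through $\Theta_2,\Theta_4,\dots$ to a direction independent of $\theta$. At level $k$ the chords may be $k$ times shorter, but exchangeability of the $k$ summands recovers this factor.

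**PROPOSITION 8.** *For every measurable $h$ with $|h|\le1$, there is a measurable function $m$ on $\mathbf R^d$ with $|m|\le1$ such that*

$$\int(h-m)^2d\mu\le CJ\,\mathcal D^\mu(h),\qquad\mathbf E\int\frac{|\partial_\theta V|}{b_\theta}(P^\mu_\theta h-m)^2d\mu\le CJ^4\,\mathcal D^\mu(h).$$

PROOF: Fix $x$ with $\nabla V(x)\ne0$, which excludes one point. Write

$$\xi_i=|\partial_{\theta_i}V(x)|,\qquad\ell=\mathbf E\xi_1,\qquad F_k=P^\mu_{\Theta_k}h(x),\qquad F_k'=P^\mu_{\Theta_k'}h(x).$$

We have $\xi_1\le\sqrt3|\nabla V|$ and $\gamma|\nabla V|^2\le\mathbf E\xi_1^2\le\sqrt3|\nabla V|\,\ell$. Hence

$$\xi_1\le3\ell/\gamma\le2^{J-1}\ell .\tag{8}$$

Conditioning on all the $U_i$ except the one with the largest $\xi_i$ gives, for $\delta>0$,

$$\mathbf P\left(k|\partial_{\Theta_k}V(x)|<\delta\max_{i\le k}\xi_i\ \Big|\ \theta_1,\theta_2,\dots\right)\le\delta .\tag{9}$$

*The common value.* Let $q(s)=\sup\{a:\mathbf P(\xi_1\ge a)\ge s\}$. By (8),

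$$\ell=\int_0^1q(s)\,ds\le\frac\ell2+\sum_{j=1}^J2^{-j}q(2^{-j}).$$

So there is a least $k_*=k_*(x)\in\mathcal K$ with $q(1/k_*)\ge k_*\ell/2J$. The largest of $k_*$ independent copies of $\xi_1$ is at least $q(1/k_*)$ with probability at least $1-1/e$. By (9) with $\delta=1/2$, the event

$$G'=\{|\partial_{\Theta'_{k_*}}V(x)|\ge\ell/4J\}$$

has probability at least $0.3$.

Let $m(x)$ be the lower median of $F'_{k_*}$ given $G'$. For every real number $a$,

$$\mathbf P\left(G'\text{ and }|a-m(x)|\le|a-F'_{k_*}|\right)\ge0.15 .\tag{10}$$

Taking $a=h(x)$ gives $0.15\,(h(x)-m(x))^2\le\sum_k\mathbf E(h(x)-F_k')^2$. Integration proves the first assertion.

*A good event.* Condition on $\theta=\theta_1$. This fixes $\xi_1$, $b=b_\theta(x)$ and $F_1=P^\mu_\theta h(x)$. Let $n$ be the least element of $\mathcal K$ with $\xi_1\le n\ell$, which exists by (8). Let $R_k$ be the event that at most $60$ indices $i\le k$ satisfy $\xi_i\ge\xi_1$. Consider the following four events.

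1. $k|\partial_{\Theta_k}V(x)|\ge\xi_1/(30(J+1))$ for all $k\in\mathcal K$.
2. $r_{\Theta_k}(x)\ge1/(30b)$ and $r_{\Theta_k'}(x)\ge1/(30b)$ for all $k\in\mathcal K$.
3. $R_n$ holds, and hence $R_k$ holds for all $k\le n$.
4. $G'$ holds and $|F_1-m(x)|\le|F_1-F'_{k_*}|$.

Each of the first three fails with conditional probability at most $1/30$. For event 1 this is (9), and for event 2 it is Markov's inequality. Event 3 is certain if $n=1$. If $n\ge2$ then $\xi_1>n\ell/2$, so the expected number of $i\in\{2,\dots,n\}$ with $\xi_i\ge\xi_1$ is less than $2$, and Markov's inequality applies again. By (10), the intersection $G$ of the four events has conditional probability at least $0.05$.

*The chain.* For nonzero vectors $\Theta,\Theta'$ put

$$Q(\Theta,\Theta')=\min(\omega_\Theta(x),\omega_{\Theta'}(x))\,(P^\mu_\Theta h(x)-P^\mu_{\Theta'}h(x))^2 .$$

Define

$$Z_k=Q(\Theta_k,\Theta_{2k})+\sum_{l\in\mathcal K}Q(\Theta_k,\Theta'_l),$$

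omitting the first term when $k=2^J$.

On $G$ we have $\omega_{\Theta_k}\ge c\,\xi_1/(Jkb)$ for every $k\in\mathcal K$. We also have

$$\omega_{\Theta'_{k_*}}\ge\frac{c\,\ell}{Jb}\ge\frac{c\,\xi_1}{Jnb}.$$

Apply Cauchy–Schwarz along the sequence $F_1,F_2,F_4,\dots,F_n,F'_{k_*}$, which has at most $J+1$ links. We obtain

$$1_G\,\frac{\xi_1}{b}(F_1-m(x))^2\le CJ^2\sum_{k\in\mathcal K}k\,1_{R_k}Z_k .\tag{11}$$

The variable $Z_k$ is unchanged by permutations of the pairs $(U_i,\theta_i)$, $i\le k$. At most $60$ indices $j\le k$ satisfy $\#\{i\le k:\xi_i\ge\xi_j\}\le60$, as one sees by considering such an index with the smallest $\xi_j$. Exchangeability therefore gives, for unconditional expectations,

$$\mathbf E[k\,1_{R_k}Z_k]\le60\,\mathbf EZ_k .$$

Take expectations in (11), use $\mathbf P(G\mid\theta)\ge0.05$, and integrate over $x$. By Proposition 4,

$$\sum_k\int\mathbf EZ_k\,d\mu\le CJ\sum_k\mathbf ED^\mu_{\Theta_k}(h)\le CJ^2\,\mathcal D^\mu(h).$$

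This proves the second assertion. ∎

We now use duality. As in Kook and Vempala [2026], we write a function as a divergence and split that divergence among the directions. Their vector fields vanish on the boundary. We use gradient fields, and Propositions 7 and 8 control the resulting boundary terms.

**PROPOSITION 9.** *Assume (7). For every $0<\delta\le1$ and every bounded measurable $h$,*

$$\operatorname{Var}_\pi h\le\frac C\gamma\log^{11}\!\left(\frac6{\gamma\delta}\right)\mathcal D(h)+\delta\sup|h|^2 .$$

PROOF: Assume $|h|\le1$. Let $L\varphi=\Delta\varphi-\langle\nabla V,\nabla\varphi\rangle$. The functions $L\varphi$ with $\varphi\in C_c^\infty$ are dense among the mean zero functions in $L^2(\mu)$ (Cordero-Erausquin, Fradelizi and Maurey [2004]).

Fix such a $\varphi$ with $\int(L\varphi)^2d\mu\le1$. Bochner's identity

$$\int(L\varphi)^2d\mu=\int\left(|\nabla^2\varphi|_{HS}^2+\langle\nabla^2V\,\nabla\varphi,\nabla\varphi\rangle\right)d\mu$$

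gives $\int|\nabla^2\varphi|_{HS}^2d\mu\le1$, and (4) gives $\int|\nabla\varphi|^2d\mu\le C$.

Put $u_\theta=\langle M^{-1}\theta,\nabla\varphi\rangle$. Then $\mathbf E[u_\theta\theta]=\nabla\varphi$, and therefore

$$-L\varphi=\mathbf E[u_\theta\partial_\theta V-\partial_\theta u_\theta].$$

Since $M^{-1}\preceq\gamma^{-1}\mathrm{Id}$, we also have

$$\mathbf E\int(u_\theta^2+|\nabla u_\theta|^2)\,d\mu\le C/\gamma .\tag{12}$$

Integration by parts on lines shows that $P^\mu_\theta h$ is orthogonal to $u_\theta\partial_\theta V-\partial_\theta u_\theta$. With $m$ from Proposition 8, it follows that

$$\begin{aligned}-\int hL\varphi\,d\mu={}&-\mathbf E\int(h-P^\mu_\theta h)\,\partial_\theta u_\theta\,d\mu+\int(h-m)\langle\nabla V,\nabla\varphi\rangle\,d\mu\\&+\mathbf E\int(m-P^\mu_\theta h)\,u_\theta\,\partial_\theta V\,d\mu .\end{aligned}$$

By (3) and (12), the first term is at most $C(J\mathcal D^\mu(h)/\gamma)^{1/2}$ in absolute value. The same bound holds for the second term, by Proposition 8, because $\langle\nabla V,\nabla\varphi\rangle=\Delta\varphi-L\varphi$ has $L^2(\mu)$ norm at most $\sqrt d+1\le C\gamma^{-1/2}$.

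For the third term, apply Proposition 7 to the pairs $(\theta,\Theta_k)$ and $(\theta,\Theta_k')$. Average given $\theta$ and sum over $k$. This gives $b_\theta|\partial_\theta V|=W_\theta'+W_\theta''$, where both parts are nonnegative,

$$\int u^2W_\theta'\,d\mu\le CJ\Lambda^6\int(u^2+|\nabla u|^2)\,d\mu,\qquad\|W_\theta''\|_{L^2(\mu)}\le CJ\eta .$$

Since $b_\theta\ge1$ and $W_\theta'/b_\theta^2\le|\partial_\theta V|/b_\theta$, the absolute value of the third term is at most

$$\left(\mathbf E\int u_\theta^2W_\theta'\,d\mu\right)^{1/2}\left(\mathbf E\int\frac{|\partial_\theta V|}{b_\theta}(m-P^\mu_\theta h)^2d\mu\right)^{1/2}+2\,\mathbf E\int|u_\theta|W_\theta''\,d\mu .$$

Use (12) and Proposition 8, and take the supremum over $\varphi$. The result is

$$\operatorname{Var}_\mu h\le\frac C\gamma\left(J^5\Lambda^6\,\mathcal D^\mu(h)+J^2\eta^2\right).\tag{13}$$

It remains to remove the smoothing. From $v=\mathbf E[\langle M^{-1}v,\theta\rangle\theta]$ we get $\|v\|\le|v|/\sqrt\gamma$. Proposition 1(b) then gives

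$$e_\eta:=\int|e^{-V}-f|\le\sqrt\eta\,\mathbf E\|Z\|\le\sqrt{\eta d/\gamma}\le\sqrt{3\eta}/\gamma .$$

Conditional means minimize squared error, so

$$D^\mu_\Theta(h)\le\int(h-P_\Theta h)^2d\mu\le D_\Theta(h)+4e_\eta .$$

In the same way, $\operatorname{Var}_\pi h\le\operatorname{Var}_\mu h+4e_\eta$.

Choose $\eta=(c_0\gamma\delta/6)^6$, with $c_0$ a small universal constant. Then $\eta\le1/(3d)$, $J\le C\Lambda$ and $\Lambda\le C\log(6/\gamma\delta)$. Inequality (13) becomes

$$\operatorname{Var}_\pi h\le C\gamma^{-1}\Lambda^{11}\mathcal D(h)+C\gamma^{-2}\Lambda^{11}\sqrt\eta .$$

Since $\Lambda^{11}\eta^{1/6}\le C$, the last term is at most $Cc_0^2\delta^2\le\delta$. ∎

**THEOREM 2.** *Let $\pi$ have a log-concave density on $\mathbf R^d$, let $(\theta,\gamma)$ satisfy (7), and let $\nu^\sharp$ be the multiscale direction distribution that they generate. Then, for $\beta\ge2$ and $0<\varepsilon\le1/4$,*

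$$T(\nu^\sharp,\beta,\varepsilon)\le\frac C\gamma\log^{12}\frac{6\beta}{\gamma\varepsilon}.$$

*After this many steps from a $\beta$-warm start, the $\chi^2$-divergence from $\pi$ is at most $\varepsilon^2$. For any $\nu$ whose support spans $\mathbf R^d$, one may take $\theta=z/\|z\|$ with $z\sim\nu$, and $\gamma=\gamma(\nu)$.*

PROOF: The transition operator $P$ is an average of orthogonal projections, so $0\preceq P^2\preceq P$. The density of $X_n$ with respect to $\pi$ is $h_n=P^nh_0$, and $0\le h_n\le\beta$. Put $v_n=\operatorname{Var}_\pi h_n$, so that $v_0\le\beta$.

Apply Proposition 9 with $\delta=\varepsilon^2/2\beta^2$, and let $A\ge1$ be the coefficient of $\mathcal D$. Then

$$v_n-v_{n+1}=\langle h_n,(1-P^2)h_n\rangle\ge\mathcal D(h_n)\ge(v_n-\varepsilon^2/2)/A .$$

Hence $v_n\le\varepsilon^2/2+\beta e^{-n/A}$. This is at most $\varepsilon^2$ once $n\ge A\log(2\beta/\varepsilon^2)$. ∎

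Apply Theorem 2 to a maximizer from Proposition 2, use $\tau\le Cd^2$, and combine the result with Theorem 1. This gives the characterization announced in the introduction.

**THEOREM 3.** *Let $\pi$ have a log-concave density on $\mathbf R^d$ and let $\tau$ be given by (2). For all $\beta\ge2$ and $0<\varepsilon\le1/4$,*

$$c\,\tau\le\inf_\nu T(\nu,\beta,\varepsilon)\le C\,\tau\log^{12}(d\beta/\varepsilon).$$

*The upper bound is achieved, simultaneously for all $\beta$ and $\varepsilon$, by a multiscale distribution generated by at most $d(d+1)/2+1$ vectors. The lower bound holds for every schedule of directions chosen independently of the state.* ∎

**REMARK.** The recent inequality (4) affects only the power of the logarithm. With the earlier Poincaré bound $C\log(d+1)$ of Klartag [2023], the same proof gives the exponent $14$ in place of $12$.

## 5. Examples

**EXAMPLE 1: both classical algorithms lose a factor of order $d$.** Let $d\ge2$ and let $f$ be proportional to $e^{-R(x)}$, where $R(x)=\max_i|x_i|$. Then

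$$\|\theta\|=\frac1d\sum_i|\theta_i|,\qquad\Sigma=\frac{(d+1)(d+2)}3\,\mathrm{Id}.$$

For Hypersphere Directions, $\mathbf E(\sum_i|z_i|)^{-2}\le C/d$. Hence $\gamma\le C/d^2$, and Theorem 1 gives $T\ge cd^2$.

For Coordinate Directions $\gamma\ge1/(2d)$, so $\tau\le2d$. This chain is nevertheless slow. The variable $R$ has the Gamma$(d,1)$ law, so $F=R/\sqrt d$ has density at most $1$. The difference $R-\max_{j\ne i}|x_j|$ is nonzero with probability $1/d$, and it is then a standard exponential variable. Therefore $D_{e_i}(F)\le2/d^2$. By Proposition 3, every schedule of coordinate directions needs $cd^2$ steps.

Theorem 2 shows that random directions with a log-uniform number of coordinate summands need only $Cd\log^{12}(d\beta/\varepsilon)$ steps. It would thus be false with $\nu$ in place of $\nu^\sharp$.

**EXAMPLE 2: reflection symmetry.** Let $\pi$ be isotropic and invariant under reflection in $z^\perp$, where $|z|=1$. On each line parallel to $z$, the density is largest at the mirror. So $\|z\|$ is twice the density of $\langle z,X\rangle$ at zero, and $\|z\|\le2$.

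If some distribution on such vectors has $\mathbf Ezz^{\mathsf T}=\mathrm{Id}/d$, then $\theta=z/2$ satisfies (7) with $\gamma=1/(4d)$. For instance, every permutation invariant log-concave density on the hyperplane $\{\sum_ix_i=0\}\subset\mathbf R^{d+1}$ has $d/3\le\tau\le4d$. The vectors $e_i-e_j$ generate a nearly optimal direction distribution for all of these targets at once.

**EXAMPLE 3: no choice of directions gives nearly linear mixing.** Let $K$ be the unit ball of the operator norm on real $n\times n$ matrices, with $d=n^2$ and $\pi$ uniform on $K$.

At almost every boundary point $x$, the unit normal is a rank one matrix $ab^{\mathsf T}$ with $\langle x,ab^{\mathsf T}\rangle=1$. The surface area of $K$ is therefore $d\operatorname{vol}K$. By orthogonal invariance, $\|\theta\|=d\,\mathbf E|a^{\mathsf T}\theta b|$, where $a,b$ are independent uniform unit vectors. Comparing second and fourth moments gives

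$$c\sqrt d\,|\theta|\le\|\theta\|\le\sqrt d\,|\theta| .$$

Invariance also gives $\Sigma=\sigma^2\mathrm{Id}$, and $\sigma^2\le1/n$ because $|x|^2\le n$ on $K$. A Gaussian matrix with independent entries of variance $c/n$ lies in $K$ with probability at least $1/2$, so $\operatorname{vol}K\ge(c/n)^{d/2}$. Since Gaussians maximize entropy for a given covariance, $\sigma^2\ge c/n$.

By (2), $\tau$ is of order $d^{3/2}$. Every direction distribution therefore needs $cd^{3/2}$ steps. If $\theta$ is uniform on the sphere of radius $d^{-1/2}$, then $\nu^\sharp$ is uniform and $\gamma\ge cd^{-3/2}$. So Hypersphere Directions is optimal for this body, up to logarithms.

## 6. Conclusion

For log-concave targets and warm starts, Theorem 3 reduces the choice of directions to a design problem involving only the covariance matrix and the shadow norm. Mean squared jumps can overstate the speed of a given Hit-and-Run algorithm by a factor of order $d$. Its multiscale modification, however, achieves the speed that they predict, up to logarithms.

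The optimizer need not be known for this to be useful. Given any finite spanning list of candidate directions, the weights that maximize (1) solve a semidefinite program. The resulting multiscale distribution is as fast, up to logarithms, as every schedule drawn from that list. By (7), upper estimates of the shadow norms and of $\Sigma$ within constant factors are sufficient.

Three limitations should be noted. We count line draws, and not the arithmetic needed to form a direction or to optimize over all directions. We obtain a warm start bound, and not a spectral gap. We have also made no attempt to minimize the power of the logarithm.
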